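# Classical Prediction Functions for Quantum Sequences

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask whether a theory of a sequence of events can be turned into written forecasts when the events are quantum systems, arbitrarily entangled with one another. For classical events this is done with conditional probabilities and the chain rule. We prove a quantum substitute. For every state $\tau$ of two systems $B$ and $C$ there is a rule $G$, which measures $B$ and writes down a state of $C$, such that for all states $\rho$

$$D(\rho_{BC}\|\tau_{BC})\ \ge\ D(\rho_B\|\tau_B)+D_M\big(\rho_C\,\|\,G(\rho_B)\big).$$

Here $D$ is relative entropy, $D_M$ is its measured version, and $G(\rho_B)$ is the mean of the written state. The inequality was known when $G$ may be any quantum channel. We show that nothing is lost by passing through a classical description.

As consequences, the consensus bound of DeSantis, Markowsky and Wegman extends to entangled sources with the same constant, and their identification theorem has a counterpart for every countable collection of such sources. We also prove, for measurements and with the conjectured constant, a de Finetti theorem conjectured by Brandão and Harrow. No bound depends on the dimension of the systems.

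## 1 Introduction

This paper is about learning to predict events that are quantum systems. An example is a device that emits one pulse of light each second, where each pulse may be entangled with all the earlier ones.

DeSantis, Markowsky and Wegman [DeMaWe] looked for a mathematical justification of induction when the competing theories are probabilistic. They give theory $f_i$ a weight $w_i$ and predict with a weighted consensus. On any sequence, the consensus has total logarithmic loss at most $\ln(1/w_i)$ above that of $f_i$. The reason is that the mixture $\sum_i w_if_i$ describes the whole sequence almost as well as $f_i$, and conditional probabilities divide this description into forecasts.

Their first example of a probabilistic science is quantum physics. Their events, however, are symbols, so someone has already decided what to measure. If that decision is left to the learner, the mixture is still a good description. But an entangled state has no conditional probabilities, and the second half of the argument is lost.

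Two replacements are known. One may measure each system in a fixed, informationally complete way, which costs a power of the dimension. Or one may use a recovery channel, which turns the past into a physical imitation of the next event. The imitation is an unknown quantum state, so it cannot be read or copied as a forecast can.

Our main result, Theorem 1, shows that written forecasts obey the same bound on the next event as recovery channels do. It bears on both purposes of learning distinguished in [DeMaWe].

The first purpose is prediction. Theorem 2 extends the consensus bound to arbitrary quantum sources and contains the classical bound as a special case. It judges the mean forecast made from an undisturbed prefix. Theorem 3 treats the harder case of a learner that has one run of the source, bears the disturbance of its own measurements, and is judged on each forecast. Its average squared error over $n$ rounds is $O((1+D)/\sqrt n)$, simultaneously for all sources within relative entropy $D$ of its description.

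The second purpose is to find causes. Theorem 4 identifies the source in the limit, up to differences that cease to affect the future. Theorem 5 shows that the correlation between any experiment with few outcomes and a typical event of a long sequence has, approximately, a classical cause that can be read from the earlier events. This proves the conjecture of Brandão and Harrow mentioned above, and gives a monogamy bound for all two-player games.

Section 2 describes the model, Section 3 discusses earlier work, and Section 4 lists applications. Section 5 contains the formal statements and proofs.

## 2 Our model

Hilbert spaces have finite dimension, logarithms are natural, and measurements have finitely many outcomes. A *state* is a density matrix. Subscripts denote marginals.

A *source* $\rho$ is a sequence of states $\rho_{\le n}$ on $H_1\otimes\cdots\otimes H_n$, each a marginal of the next. Nothing else is assumed about it. To include the classical model, we allow each event to carry a visible symbol from a finite alphabet $\mathcal Y$. Thus $H_t=\mathbb C^{\mathcal Y}\otimes H'_t$, and all sources are block diagonal in the symbols. We write $\rho^x$ for $\rho$ conditioned on an initial string $x$ of symbols. Classical sources have trivial $H_t'$. Sources without symbols have $|\mathcal Y|=1$.

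A *forecast rule* from $B$ to $C$ consists of a measurement $\{E_y\}$ on $B$ and a state $\sigma_y$ of $C$ for each outcome. On outcome $y$ the forecaster writes down the matrix $\sigma_y$. If $B$ is in state $\rho_B$, the mean forecast is

$$G(\rho_B)=\sum_y \operatorname{tr}(E_y\rho_B)\,\sigma_y .$$

This is also the state of a replica built from the written forecast. Such maps are known as measure-and-prepare, or entanglement-breaking, channels. A *prediction function* assigns to each string $x\in\mathcal Y^{t-1}$ a forecast rule $G_x$ from the first $t-1$ systems to system $t$.

For positive operators, let $D(P\|Q)=\operatorname{tr}P(\ln P-\ln Q)$, with value $\infty$ unless the support of $P$ lies in that of $Q$. For states, $D_M(\rho\|\sigma)$ is the supremum, over measurements, of the relative entropy between the two outcome distributions. It is the excess logarithmic loss of predicting with $\sigma$ when the truth is $\rho$ and an opponent chooses the experiment.

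A *learner* works on one run of the source. It has a quantum memory and a classical *record*. Whenever it receives a system, it may apply any quantum instrument to that system and its memory, and append the outcome to the record. Its announcements are functions of the record. We write $\rho^h$ for the state of the systems not yet received, conditioned on the record $h$.

## 3 Comparison with previous work

The classical prediction bound is Theorem 1 of [DeMaWe], and in expected form it goes back to Solomonoff [So]. Theorem 4 follows the pattern of Theorem 11 of [DeMaWe] and of the merging theorem of Blackwell and Dubins [BlDu].

The results closest to Theorem 1 are the recovery inequalities begun by Fawzi and Renner [FaRe] and strengthened in [BHOS]. Sutter, Berta and Tomamichel [SuBeTo] give a channel $R$ from $B$ to $BC$, depending only on $\tau$, with

$$D(\rho_{BC}\|\tau_{BC})-D(\rho_B\|\tau_B)\ge D_M(\rho_{BC}\|R(\rho_B)).$$

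Discarding $B$ gives our inequality with a general channel in place of $G$. What we add is that the channel can be taken to measure and prepare, with no change in the bound.

Brandão, Christandl and Yard [BrChYa], and Li and Winter [LiWi], show that if the conditional mutual information $I(A;C|B)$ is small, then one-way local measurements cannot distinguish $\rho_{AC}$ from some separable state. Our Corollary 1 produces the separable state by measuring $B$. It also needs the information to be small only *after* $A$ has been measured. This is what removes the dimension of $A$ from Theorem 5. Earlier bounds under that weaker hypothesis depend on alphabet sizes [KaWiWi]. The measure-and-prepare approximations of [BrPiHo], which hold in a stronger norm, depend on dimension.

Brandão and Harrow [BrHa] proved a de Finetti bound of $\sqrt{2\ln a/k}$ for $k$-extendible states, where $a$ is the number of outcomes on the first system. They require the measurement on the second system to be independent of the one chosen for the first. Their monogamy theorem therefore covers only games with independent questions. They conjectured that this requirement can be dropped. Theorem 5 proves this when the operation on the first system is a measurement, which is the case needed for games. For general games, the added-prover construction of [KKMTV] loses a polynomial in the number of questions.

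In quantum learning theory, Chung and Lin [ChLi] and Fanizza, Quek and Rosati [FaQuRo] treat independent samples. Hiroka, Hsieh and Shirakawa [HiHsSh] study Solomonoff induction for quantum sources. Their learner outputs a quantum state, which also reproduces correlations with the past. Ours outputs a classical description of the next event, so neither task contains the other.

The proof borrows several ideas. Lemma 2 follows Petz's proof of the monotonicity of relative entropy [NiPe]. Its new input is Lemma 1, which reduces to a case of Lieb's concavity theorem [Li] when the middle space is trivial. Bounding an eigenvalue in a norm other than the Hilbert norm is an old device [La]. Selecting a product vector of largest overlap has been used for de Finetti theorems in [JeWuXu]. The variational treatment of $D_M$ is as in [BeFaTo].

## 4 Possible applications

Quantum finite-state sources with algebraic amplitudes form a countable collection, as do the sources generated by quantum programs. Theorems 2 and 4 apply to both without mixing assumptions, and without any need to decide whether two machines are equivalent. With weights $2^{-\ell}$ for prefix-free programs of length $\ell$, the total error in Theorem 2 is at most $\ell\ln2$, however many qubits each event contains.

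Theorems 2 and 3 do not require a countable collection. Any description $\tau$ with small redundancy $D(\rho\|\tau)$ over a class of sources gives forecasts for the whole class.

Corollary 2 makes any two-player game sound against entanglement, up to error $\varepsilon$, by using $O(\varepsilon^{-2}\ln a)$ copies of one player. The questions and the referee's test are unchanged. Together with the PCP theorem, this gives another proof of the theorem of Ito and Vidick [ItVi] that $\mathrm{NEXP}\subseteq\mathrm{MIP}^*$, with a larger constant number of provers.

Two limitations should be kept in mind. Our rules come from a minimax argument, and we make no claim that they can be computed efficiently. Also, the single-run bound of Theorem 3 exceeds the classical bound by a factor of order $\sqrt n$. We do not claim that this factor is necessary.

## 5 Formal treatment

Write $S(P)=-\operatorname{tr}P\ln P$. Suppose that $J$ has distribution $p$ and that a system $Q$ is in state $\rho^j$ when $J=j$. Let $\bar\rho=\sum_jp_j\rho^j$. Then

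$$I(J;Q)=S(\bar\rho)-\sum_jp_jS(\rho^j),\qquad I(J;C|B)=I(J;BC)-I(J;B).$$

We have $I(J;Q)\le H(p)$, the Shannon entropy of $p$. For every state $\tau$,

$$\sum_jp_jD(\rho^j\|\tau)=I(J;Q)+D(\bar\rho\|\tau).\tag{1}$$

We use the following standard facts; see [Bh], [Wa].

- **(a)** Channels do not increase $D$, mutual information or trace distance.
- **(b)** The logarithm is operator monotone. If $V$ is an isometry and $\Delta>0$, then $V^*(\ln\Delta)V\le\ln(V^*\Delta V)$.
- **(c)** Pinsker's inequality: $\|\rho-\sigma\|_1^2\le2D_M(\rho\|\sigma)$.
- **(d)** For Hermitian $W_1,\dots,W_r$, the maximum of $\sum_y\operatorname{tr}E_yW_y$ over measurements equals the minimum of $\operatorname{tr}Y$ subject to $Y\ge W_y$ for all $y$ [YuKeLa].
- **(e)** The maps $G$ defined by forecast rules from $B$ to $C$ form a compact convex set [HoShRu].

An inequality between operators on a tensor product may hold on all product vectors and fail badly on entangled ones. The first lemma shows that, after square roots are taken, a hypothesis about product vectors is enough.

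**Lemma 1** *Let $A_j$, $X_j$, $T_j$ be finitely many positive semidefinite operators on three spaces. Suppose that $T=\sum_jT_j>0$, that $Y>0$, and that*

$$\sum_j\langle\varphi,X_j\varphi\rangle\,A_j\le Y\qquad\text{for every unit vector }\varphi.\tag{2}$$

*Then*

$$\sum_jA_j^{1/2}\otimes X_j^{1/2}\otimes T_j^{1/2}\ \le\ Y^{1/2}\otimes1\otimes T^{1/2}.$$

**Proof.** Call the two sides $L$ and $R$. Let $\lambda\ge0$ be the largest eigenvalue of $R^{-1/2}LR^{-1/2}$. We must show that $\lambda\le1$.

There is a vector $\xi\ne0$ with $L\xi=\lambda R\xi$. Choose unit vectors $u,\varphi,v$ maximizing

$$\mu=|\langle u\otimes\varphi\otimes v,\xi\rangle|.$$

Product vectors span the space, so $\mu>0$. Put $u'=Y^{-1/2}u$ and $v'=T^{-1/2}v$, and pair the eigenvalue equation with $u'\otimes\varphi\otimes v'$. This gives

$$
\begin{aligned}
\lambda\mu&=\Big|\sum_j\big\langle A_j^{1/2}u'\otimes X_j^{1/2}\varphi\otimes T_j^{1/2}v',\ \xi\big\rangle\Big|\\
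&\le\mu\sum_j\|A_j^{1/2}u'\|\,\|X_j^{1/2}\varphi\|\,\|T_j^{1/2}v'\|&&\text{(maximality of }\mu)\\
&\le\mu\Big(\sum_j\langle u',A_ju'\rangle\langle\varphi,X_j\varphi\rangle\Big)^{1/2}\Big(\sum_j\langle v',T_jv'\rangle\Big)^{1/2}&&\text{(Cauchy–Schwarz)}\\
&\le\mu\,\langle u',Yu'\rangle^{1/2}\langle v',Tv'\rangle^{1/2}=\mu&&\text{(by (2))}.
\end{aligned}
$$

Hence $\lambda\le1$. □

The next lemma would follow from the usual properties of relative entropy if we knew that $\sum_jA_j\otimes X_j\le Y\otimes1$. We need it under the weaker hypothesis (2).

**Lemma 2** *Let $A_j>0$ and $Y>0$ on $B$, and $X_j>0$ on $C$, satisfy (2). Let $\omega_j>0$ be any operators on $BC$, and let $\Omega=\sum_j\omega_j$. Then*

$$\sum_jD(\omega_j\|A_j\otimes X_j)\ \ge\ D(\Omega\|Y\otimes1).$$

**Proof.** Put $P_j=A_j\otimes X_j$ and $P=Y\otimes1$. Let $\mathcal H$ be the space of operators on $BC$, with inner product $\operatorname{tr}Z^*Z'$. Define positive definite operators on $\mathcal H$ by

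$$\Delta_jZ=P_jZ\omega_j^{-1},\qquad\Delta_0Z=PZ\Omega^{-1},$$

and let $\Delta=\bigoplus_j\Delta_j$, the sum being over the given indices $j\ge1$. The map

$$VZ=(Z\Omega^{-1/2}\omega_j^{1/2})_j$$

is an isometry from $\mathcal H$ to $\bigoplus_j\mathcal H$, and $V\Omega^{1/2}=(\omega_j^{1/2})_j$.

Given $Z$, let $U=Z\Omega^{-1/2}$. Then

$$\langle VZ,\Delta^{1/2}VZ\rangle=\sum_j\operatorname{tr}U^*P_j^{1/2}U\omega_j^{1/2},\qquad
\langle Z,\Delta_0^{1/2}Z\rangle=\operatorname{tr}U^*P^{1/2}U\Omega^{1/2}.$$

Identify $\mathcal H$ with $B\otimes C\otimes(BC)$ in the usual way, so that $U\mapsto MUN$ becomes $M\otimes N^{\mathsf T}$. Lemma 1, with $T_j=\omega_j^{\mathsf T}$, says that the first expression is at most the second. Thus $V^*\Delta^{1/2}V\le\Delta_0^{1/2}$. By (b),

$$\tfrac12V^*(\ln\Delta)V\le\ln(V^*\Delta^{1/2}V)\le\tfrac12\ln\Delta_0 .$$

Evaluate both sides at the vector $\Omega^{1/2}$. Since $(\ln\Delta_j)Z=(\ln P_j)Z-Z\ln\omega_j$, and similarly for $\Delta_0$, we obtain $-\sum_jD(\omega_j\|P_j)\le-D(\Omega\|P)$. □

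Condition (2) is exactly the dual constraint for the problem of choosing the best forecast rule. This connects Lemma 2 to prediction.

**Lemma 3** *Let $J$ take finitely many values with probabilities $p_j$, and let $BC$ be in state $\rho^j$ when $J=j$. Let $X_j>0$ be operators on $C$, and put*

$$m=\max_G\sum_jp_j\operatorname{tr}X_jG(\rho^j_B),$$

*where $G$ ranges over forecast rules. Then*

$$\sum_jp_j\operatorname{tr}\rho_C^j\ln X_j\ \le\ I(J;C|B)+\ln m.$$

**Proof.** Both sides are continuous in the operators $\omega_j=p_j\rho^j$, so we may assume that these are positive definite. Put

$$A_j=p_j\rho_B^j,\qquad W(\varphi)=\sum_j\langle\varphi,X_j\varphi\rangle A_j.$$

Fix $\varepsilon>0$. Choose finitely many unit vectors $\varphi_y$ so that every $W(\varphi)$ is at most $W(\varphi_y)+\varepsilon1$ for some $y$.

A rule that measures $\{E_y\}$ and writes down the pure state $\varphi_y$ achieves the value $\sum_y\operatorname{tr}E_yW(\varphi_y)$, which is therefore at most $m$. By (d), there is $Y_0$ with $Y_0\ge W(\varphi_y)$ for all $y$ and $\operatorname{tr}Y_0\le m$. Hence $Y=Y_0+\varepsilon1$ satisfies (2).

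Expanding the inequality of Lemma 2 gives

$$\sum_jp_j\operatorname{tr}\rho_C^j\ln X_j\le\Big[S(\Omega)-S(\Omega_B)-\sum_j\big(S(\omega_j)-S(A_j)\big)\Big]-D(\Omega_B\|Y).$$

The bracket equals $I(J;C|B)$. Since $D(\Omega_B\|Y/\operatorname{tr}Y)\ge0$, we have

$$-D(\Omega_B\|Y)\le\ln\operatorname{tr}Y\le\ln(m+\varepsilon\dim B).$$

Now let $\varepsilon\to0$. □

**Theorem 1** *For every state $\tau$ on $BC$ there is a forecast rule $G$ from $B$ to $C$ such that, for every state $\rho$ on $BC$,*

$$D(\rho_{BC}\|\tau_{BC})\ \ge\ D(\rho_B\|\tau_B)+D_M\big(\rho_C\,\|\,G(\rho_B)\big).$$

*In particular, $G(\tau_B)=\tau_C$.*

**Proof.** We need only consider states $\rho$ with $D(\rho\|\tau)<\infty$. For these put

$$\delta(\rho)=D(\rho_{BC}\|\tau_{BC})-D(\rho_B\|\tau_B),$$

which is nonnegative by (a). For $X>0$ on $C$, define

$$F(G;\rho,X)=\operatorname{tr}\rho_C\ln X+1-\operatorname{tr}XG(\rho_B)-\delta(\rho).$$

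This is a continuous affine function of $G$.

Take finitely many pairs $(\rho^j,X_j)$ and a distribution $p$ on them. Applying (1) to $BC$ and to $B$ gives

$$I(J;C|B)=\sum_jp_j\delta(\rho^j)-\delta(\bar\rho)\le\sum_jp_j\delta(\rho^j).$$

Lemma 3 and $\ln m\le m-1$ now give $\min_G\sum_jp_jF(G;\rho^j,X_j)\le0$. This holds for every $p$. By (e) and the minimax theorem, some $G$ satisfies $F(G;\rho^j,X_j)\le0$ for all $j$.

The closed sets $\{G:F(G;\rho,X)\le0\}$ thus have the finite intersection property. By compactness, one rule $G$ belongs to all of them.

Fix $\rho$ and a measurement $\{N_c\}$ on $C$. Let $a_c$ and $b_c$ be its outcome probabilities under $\rho_C$ and $G(\rho_B)$. For numbers $x_c>0$, take $X=\sum_cx_cN_c$. Fact (b), applied to the isometry $\xi\mapsto(N_c^{1/2}\xi)_c$, gives $\ln X\ge\sum_c(\ln x_c)N_c$. Therefore

$$\sum_ca_c\ln x_c+1-\sum_cb_cx_c\le\delta(\rho).$$

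The supremum of the left side over the $x_c$ is $\sum_ca_c\ln(a_c/b_c)$. Taking the supremum over measurements proves the inequality. The last assertion is the case $\rho=\tau$. □

**Example 1** *Let $\tau$ be classical. We may take $G$ to read $b$ and write down $\tau(\cdot|b)$. If $\rho$ is classical and $\rho_B$ is a point mass, the inequality is an equality. So the coefficient of $D_M$ cannot be increased.*

**Example 2** *Let $\rho=\tau$ be maximally entangled. Both relative entropies vanish. A replica built from a written forecast cannot be entangled with anything the forecaster keeps. So the last term of Theorem 1 cannot compare joint states of $BC$.*

**Corollary 1** *Let $\rho$ be a state on $ABC$, and let $G$ be the rule of Theorem 1 for $\tau=\rho_{BC}$. Let $J$ be the outcome of any measurement on $A$, with probabilities $p_j$ and conditional states $\rho^j$. Then*

$$\sum_jp_jD_M\big(\rho_C^j\|G(\rho^j_B)\big)\le I(J;C|B).$$

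**Proof.** Average Theorem 1 over $j$ and use (1), noting that $\bar\rho=\tau$. □

### 5.1 Learning in order to predict

**Theorem 2** *For every source $\tau$ there is a prediction function $G$ such that, for every source $\rho$ and every $n$,*

$$\sum_{t=1}^n\mathbb E_x\,D_M\big(\rho_t^x\,\|\,G_x(\rho^x_{<t})\big)\ \le\ D(\rho_{\le n}\|\tau_{\le n}).$$

*In the $t$-th term, $x$ is the string of the first $t-1$ symbols, distributed according to $\rho$.*

*If $\tau=\sum_iw_if_i$ is a mixture of countably many sources, then the right side is at most $\ln(1/w_i)+D(\rho_{\le n}\|f_{i,\le n})$ for every $i$. In particular, if $\rho=f_i$, the sum over all time is at most $\ln(1/w_i)$.*

**Proof.** For $x\in\mathcal Y^{t-1}$ of positive $\tau$-probability, let $G_x$ be the rule of Theorem 1 for $\tau^x_{\le t}$. Here $B$ consists of the first $t-1$ systems and $C$ is system $t$. Choose the remaining rules arbitrarily.

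Assume that the right side is finite. Let $d_t$ be the relative entropy between the two distributions of $x$. By block diagonality, for $s=t-1$ and $s=t$,

$$D(\rho_{\le s}\|\tau_{\le s})=d_t+\mathbb E_xD(\rho^x_{\le s}\|\tau^x_{\le s}).$$

Theorem 1 therefore bounds the $t$-th term by $D(\rho_{\le t}\|\tau_{\le t})-D(\rho_{<t}\|\tau_{<t})$, and the sum telescopes.

The second assertion follows from $\tau_{\le n}\ge w_if_{i,\le n}$ and the operator monotonicity of the logarithm. □

If all sources are classical, the mean forecast is $\tau(\cdot|x)$, the consensus of [DeMaWe]. Taking $\rho$ to be concentrated on one sequence then gives their Theorem 1.

The rule for time $t$ may destroy the prefix that the rule for time $t+1$ needs. To deal with this on a single run, we show that disagreement about the next event always produces information. Either the event adds information to the memory, or a measurement of the memory adds information to the record.

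**Lemma 4** *Let $J$ take countably many values with probabilities $p_j$. Let $BC$ be in state $\rho^j$ when $J=j$, and let $\bar\rho$ be the mean state. There is a measurement on $B$ whose outcome $K$ satisfies*

$$\sum_jp_j\|\rho^j_C-\bar\rho_C\|_1^2\ \le\ 4I(J;C|B)+4I(J;K).$$

**Proof.** Use the measurement in the rule $G$ of Theorem 1 for $\tau=\bar\rho$. By Theorem 1, (1) and (c),

$$\sum_jp_j\|\rho_C^j-G(\rho_B^j)\|_1^2\le2I(J;C|B).$$

Let $P_j$ be the law of $K$ given $J=j$, and let $P$ be its overall law. Since $G(\bar\rho_B)=\bar\rho_C$, we have $\|G(\rho_B^j)-\bar\rho_C\|_1\le\|P_j-P\|_1$. Pinsker's inequality gives $\sum_jp_j\|P_j-P\|_1^2\le2I(J;K)$. Combine the two bounds using the triangle inequality and $(a+b)^2\le2a^2+2b^2$. □

**Theorem 3** *For every source $\tau$ and every $n$ there is a learner that announces a state $\sigma_t$ before receiving system $t$, and that satisfies, for every source $\rho$,*

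$$\mathbb E\sum_{t=1}^n\|\rho_t^{h}-\sigma_t\|_1^2\ \le\ 12\sqrt n\;D(\rho_{\le n}\|\tau_{\le n})+1.$$

*In the $t$-th term, $h$ is the record at the time of the announcement.*

**Proof.** Only the first $n$ systems matter, so we omit the subscript $\le n$.

First suppose that the source is $\rho^J$, where $J$ has a known distribution $p$ on a finite set. Let $\chi$ be the mutual information between $J$ and all $n$ systems. By (1), $\chi\le\sum_jp_jD(\rho^j\|\tau)$.

Put $q=n^{-1/2}$. In round $t$ the learner announces the mean state of system $t$ given its record. It then receives that system and tosses a coin, which it records. With probability $1-q$ it adds the system to its memory. With probability $q$ it applies the measurement of Lemma 4 to its old memory, records the outcome, and discards all the quantum systems it holds. Lemma 4 is applied conditionally on the record, with $B$ the old memory and $C$ the new system.

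Let $g_t$ and $i_t$ be the quantities $I(J;C|B)$ and $I(J;K)$ for round $t$, averaged over records. The expected loss in that round is at most $4g_t+4i_t$.

The mutual information between $J$ and the record grows by $qi_t$ in round $t$. By (a), it never exceeds $\chi$. Hence

$$\sum_ti_t\le\chi/q.$$

Let $a_t$ be the mutual information between $J$ and the record and memory together after round $t$. Thus $a_0=0$. Just before the coin toss this information is $a_{t-1}+g_t\le\chi$, so

$$a_t\ge(1-q)(a_{t-1}+g_t)\ge a_{t-1}+g_t-q\chi .$$

Hence $\sum_tg_t\le(1+nq)\chi$. The total expected loss is at most $4(1+2\sqrt n)\chi\le12\sqrt n\,\chi$.

We now remove the prior. Write $\ell(\rho)$ for a learner's total expected loss on $\rho$. For a fixed finite set of sources, the vectors

$$\big(\ell(\rho^j)-12\sqrt n\,D(\rho^j\|\tau)\big)_j$$

form a convex set, because a learner may begin by choosing between two learners at random and recording the choice. For every $p$, the set contains a vector whose $p$-average is at most zero. By the separating hyperplane theorem, it contains a vector with all coordinates below $1/2$.

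It remains to pass to all sources. The contribution of a record $h$ in round $t$ is

$$\|W_h-(\operatorname{tr}W_h)\sigma_t\|_1^2\,/\operatorname{tr}W_h,$$

where $W_h$ is the unnormalized conditional state of system $t$. On the cone $0\le a\le2b$, both partial derivatives of $a^2/b$ are at most $4$ in absolute value. So this contribution is $12$-Lipschitz in $W_h$ for the trace norm. By (a), $\ell$ is $12n$-Lipschitz in $\rho$, whatever the learner.

The states with $D(\rho\|\tau)<\infty$ form a compact set on which $D(\cdot\|\tau)$ is continuous. Take the $\rho^j$ to be a net of this set, fine enough that moving to a nearest net point changes $\ell-12\sqrt nD$ by at most $1/2$. □

### 5.2 Learning in order to find causes

Even for classical sources, a difference confined to a finite prefix cannot always be detected. We therefore compare sources on what remains of the sequence.

**Definition 1** *For sources $\rho$ and $\rho'$, let*

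$$\|\rho-\rho'\|_{>m}=\sup_{m'>m}\|\rho_{(m,m']}-\rho'_{(m,m']}\|_1,$$

*where $(m,m']$ denotes systems $m+1,\dots,m'$. The sources are* distinguishable after every prefix *if this equals $2$ for all $m$.*

**Theorem 4** *For any countable collection of sources $f_1,f_2,\dots$ there is a learner that announces indices at times $m_1<m_2<\cdots$ and has the following property. If the source is $f_i$, then with probability one the announcements are eventually equal to a fixed index $j$, and*

$$\|f_i^{h}-f_j^{h}\|_{>m_s}\longrightarrow0,$$

*where $h$ is the record at the $s$-th announcement. If the sources are pairwise distinguishable after every prefix, then $j=i$ with probability one.*

**Proof.** Draw $J$ from a distribution $w$ with full support and finite entropy, and let the source be $f_J$. Since every $w_i$ is positive, it suffices to prove the conclusions almost surely under this mixture.

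The learner works in stages, starting from $m_0=0$. At the start of stage $s$ it has a record $h$ and an empty memory. Let $p_s$ be the posterior distribution of $J$ given $h$, and let $\tau^h=\sum_jp_s(j)f_j^h$.

The information that systems $(m_{s-1},m]$ carry about $J$, conditioned on the record and averaged over it, is nondecreasing in $m$ and at most $H(w)$. Choose $m_s>m_{s-1}$ so that it is within $2^{-s}$ of its limit. Put

$$e_{s,j}=\|f_j^h-\tau^h\|_{>m_s},$$

with $e_{s,j}=0$ when $p_s(j)=0$. By monotone convergence, there is $m'$ such that restricting these norms to $(m_s,m']$ lowers $\mathbb E\sum_jp_s(j)e_{s,j}^2$ by at most $2^{-s}$.

The learner stores the block $B=(m_{s-1},m_s]$ and makes its announcement. It then applies the measurement of Lemma 4 for $C=(m_s,m']$, records the outcome $K_s$, and discards the block. By that lemma,

$$\mathbb E\sum_jp_s(j)e_{s,j}^2\le5\cdot2^{-s}+4I(J;K_s|K_1,\dots,K_{s-1}).$$

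The sum over $s$ is at most $5+4H(w)$. Thus, almost surely, $p_s(j)e_{s,j}^2\to0$ for every $j$.

By martingale convergence and Scheffé's lemma, $p_s$ converges almost surely in $\ell_1$ to the posterior $p_\infty$ given the entire record. Moreover $p_\infty(J)>0$ almost surely.

We now specify the announcements. The learner starts with an index of largest weight. It keeps its current index unless the posterior of that index is below half the largest posterior, in which case it moves to a maximizer. Let $M=\max_jp_\infty(j)$. From some stage on, $\|p_s-p_\infty\|_1<M/10$. An index chosen after that stage always has posterior at least $0.7M$, while the largest posterior is at most $1.1M$. It is therefore never abandoned.

So the announcements settle on an index $j$, and $p_\infty(j)\ge M/2>0$. Both $e_{s,j}$ and $e_{s,J}$ tend to zero, which proves the first assertion.

For the second, note that on systems not yet received, $\Pr_i(h)f_i^h\le f_i$. Tests that separate $f_i$ from $f_j$ with vanishing error therefore also separate $f_i^h$ from $f_j^h$, whenever $h$ has positive probability under both. If $j\ne i$, the distance in the theorem would equal $2$ at every stage. □

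We turn to causes of another kind. Let $A$ be any further system, such as the device that emitted the sequence. A state of $A$ and $B_t$ is *separable* if it is a mixture of product states. All correlations in such a state are explained by a classical common cause.

**Theorem 5** *Let $\rho$ be any state on $AB_1\cdots B_k$. There are forecast rules $G_t$ from $B_{<t}$ to $B_t$, depending only on $\rho_{B_1\cdots B_k}$, such that the separable states*

$$\sigma^{(t)}=(\mathrm{id}_A\otimes G_t)(\rho_{AB_{<t}})$$

*satisfy, for every measurement $\mathcal M$ on $A$ with at most $a$ outcomes,*

$$\frac1k\sum_{t=1}^k\big\|(\mathcal M\otimes\mathrm{id})(\rho_{AB_t}-\sigma^{(t)})\big\|_1\ \le\ \sqrt{\frac{2\ln a}{k}}.$$

*In particular, if every $\rho_{AB_t}$ equals $\rho_{AB}$, then one separable state $\sigma$ satisfies $\|(\mathcal M\otimes\mathrm{id})(\rho_{AB}-\sigma)\|_1\le\sqrt{2\ln a/k}$ for all such $\mathcal M$.*

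Here $\mathcal M$ is regarded as the channel that outputs its outcome. Since $B_t$ is left unmeasured, the bound covers every later experiment on it, including one that depends on $\mathcal M$ and its outcome.

**Proof.** Put $\tau=\rho_{B_1\cdots B_k}$, and let $G_t$ be the rule of Theorem 1 for $\tau_{\le t}$. The state $\sigma^{(t)}$ is a product state once the outcome of $G_t$ is given, so it is separable.

Let outcome $j$ of $\mathcal M$ have probability $p_j>0$ and leave $B_1\cdots B_k$ in state $\rho^j$. Under $\sigma^{(t)}$ it has the same probability and leaves $B_t$ in state $G_t(\rho^j_{<t})$. The $t$-th norm in the theorem is therefore

$$\sum_jp_j\|\rho_t^j-G_t(\rho^j_{<t})\|_1.$$

By (c) and Corollary 1,

$$\sum_t\sum_jp_j\|\rho_t^j-G_t(\rho^j_{<t})\|_1^2\le2\sum_tI(J;B_t|B_{<t})=2I(J;B_1\cdots B_k)\le2\ln a.$$

Cauchy–Schwarz gives the first assertion. For the second, take $\sigma=\frac1k\sum_t\sigma^{(t)}$. □

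**Corollary 2** *Consider a two-player game with any joint distribution of questions, with classical value $v$, and with at most $a$ answers for the first player. Replace the second player by $k$ players, one of whom is chosen uniformly at random to play. Whatever finite-dimensional entangled state the $k+1$ players share, they win with probability at most*

$$v+\sqrt{\frac{\ln a}{2k}}.$$

**Proof.** Apply Theorem 5 to the shared state. If the first player and player $t$ used their measurements on the separable state $\sigma^{(t)}$, they would be following a classical strategy and would win with probability at most $v$.

Fix the first player's question and answer $j$. Averaged over the other question, the probability of winning is $\operatorname{tr}N\rho_t^j$ for some operator $0\le N\le1$. Replacing $\rho_t^j$ by $G_t(\rho^j_{<t})$ changes this by at most half the trace norm of their difference. Average over $j$, $t$ and the first question, and apply Theorem 5. □
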